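# A SHORT PROOF OF THE POLICY IMPROVEMENT BOUND UNDER PREFIX BUDGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trust region methods for language models optimize a token-level surrogate and limit its error by restricting policy change. The main theorem behind CPPO bounds this error under position-weighted token limits and cumulative prefix budgets. Its proof passes through a performance difference identity, a coupling of suffix distributions, and an estimate for suffix likelihood ratios. We give a proof that uses none of these. Along the token-wise mixture of the two policies, the surrogate is the first derivative of the expected reward. The second derivative involves only pairs of tokens, so the constraints bound it directly, and Taylor's theorem finishes the argument. The hypotheses and the constant are unchanged. A three-token example shows that the constant cannot be improved.

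## 1 INTRODUCTION

Reinforcement learning for language models updates a policy $\pi$ on responses drawn from a rollout policy $\mu$. The usual surrogate corrects for this mismatch one token at a time, and therefore only approximates the change in expected reward. Policy improvement bounds quantify the error (Kakade & Langford, 2002; Schulman et al., 2015).

The CPPO paper (Anonymous, 2027, Theorem 1) proves such a bound when weighted divergence is budgeted on every prefix of a response. The same result appears in Mao et al. (2026, Theorem 1). Its assumptions concern next-token distributions, but its proof works with distributions of entire continuations. Most of the argument is spent moving between these two levels.

This passage can be avoided. If $\mu$ is moved linearly toward $\pi$ at every state, the probability of a response is a product of affine functions. Two differentiations affect two of its factors, and the others remain ordinary sampling probabilities. Differentiating along a line of policies is a standard technique (Section 4). We observe that it yields the CPPO theorem with its exact constant. Our contributions are:

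- We prove the theorem from the product rule, conditional expectation, and Taylor's theorem, with no auxiliary lemma (Section 3.2; the complete proof is Appendix A.1).
- We recover the bound with an initial allowance and show that the constant in the theorem is optimal for every horizon (Section 3.3).

## 2 PRELIMINARIES

A prompt $x\sim\mathcal D$ is followed by tokens $y_1,\dots,y_T$ from a finite vocabulary $\mathcal V$, where $T\ge2$. The state at position $t$ is $s_t=(x,y_{<t})$. Shorter responses are padded, with both policies agreeing after termination. As in the CPPO paper, the policies have common support: $\mu(\cdot\mid s)$ and $\pi(\cdot\mid s)$ are positive on the same tokens at each reachable state. The reward satisfies $|R(x,y)|\le\xi$, with $\xi>0$.

**Objective and surrogate.** The expected reward, token ratio, and surrogate are

$$J(\pi)=\mathbb E_\pi[R],\qquad \rho_t=\frac{\pi(y_t\mid s_t)}{\mu(y_t\mid s_t)},\qquad L'_\mu(\pi)=\mathbb E_\mu\Big[R\sum_{t=1}^T(\rho_t-1)\Big]. \tag{1}$$

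**Token limits and prefix budgets.** Let $D_t=\frac12\sum_{a\in\mathcal V}|\pi(a\mid s_t)-\mu(a\mid s_t)|$ be the next-token total variation (TV). Given positive constants $w_t$, $c_t$, and $\delta_b$, the constraints are

$$w_tD_t\le c_t\quad(1\le t\le T),\qquad \sum_{t=1}^m w_tD_t\le\delta_b\sum_{t=1}^m w_t\quad(1\le m<T). \tag{2}$$

We write $\bar\ell=\max_t c_t/w_t$, so that $D_t\le\bar\ell$, and $r_t=(T-t)/w_t$.

## 3 THEORETICAL ANALYSIS

We treat the surrogate error as a Taylor remainder in one real variable. This section states the results, and Appendix A proves them.

### 3.1 The surrogate as a derivative

For $0\le\alpha\le1$, define

$$\pi_\alpha(\cdot\mid s)=(1-\alpha)\,\mu(\cdot\mid s)+\alpha\,\pi(\cdot\mid s),\qquad f(\alpha)=J(\pi_\alpha), \tag{3}$$

and let $\mathbb E_\alpha$ denote expectation under $\pi_\alpha$. The function $f$ is a polynomial running from $J(\mu)$ to $J(\pi)$. The proof shows that

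$$f'(0)=L'_\mu(\pi),\qquad |f''(\alpha)|\le8\xi\bar\ell\;\mathbb E_\alpha\Big[\sum_{t=1}^{T-1}(T-t)D_t\Big]. \tag{4}$$

The coefficient $T-t$ counts the pairs of positions whose earlier member is $t$.

### 3.2 Policy improvement bound

**Theorem 1** (CPPO bound; Anonymous, 2027)**.** *Assume that Equation (2) holds $\mu$-almost surely and that $r_1\ge\dots\ge r_{T-1}$. Then*

$$\big|J(\pi)-J(\mu)-L'_\mu(\pi)\big|\le2\xi T(T-1)\bar\ell\delta_b. \tag{5}$$

*In particular, $J(\pi)-J(\mu)\ge L'_\mu(\pi)-2\xi T(T-1)\bar\ell\delta_b$. When $c_t\equiv\delta$ and $w_t\in[w_{\min},1]$ with $w_{\min}>0$,*

$$J(\pi)-J(\mu)\ge L'_\mu(\pi)-2\xi T(T-1)\delta\delta_b/w_{\min}. \tag{6}$$

The original statement asks that $\lambda_t/w_t$ be non-increasing, where $\lambda_t=4\xi\bar\ell(T-t)$. This is the same hypothesis, since $\lambda_t/w_t=4\xi\bar\ell\,r_t$.

Table 1 compares the two proofs. The simplification is in the first three rows: we never compare two distributions over sequences of tokens. The last step is the original Abel summation, written as a nonnegative combination of the budgets.

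Table 1: Ingredients of the two proofs. Numbers in the left column refer to Anonymous (2027).

| Original proof | Proof in Appendix A.1 |
|---|---|
| Performance difference identity by reverse telescoping (Lemma 2) | Product rule and Taylor's theorem |
| Suffix TV bound by stepwise maximal coupling (Lemma 3) | Not needed |
| Residual bound through conditional suffix likelihood ratios (Proposition 4) | One estimate for a pair of tokens, Equation (9) |
| Abel summation of expected prefix slacks (Appendix B.4) | Weighted sum of the budgets, Equation (10) |

### 3.3 Initial allowance and sharpness

Suppose that each prefix budget is enlarged by a constant $\eta\ge0$. The same proof gives

$$\big|J(\pi)-J(\mu)-L'_\mu(\pi)\big|\le2\xi T(T-1)\bar\ell\delta_b+4\xi\bar\ell(T-1)\eta/w_1 \tag{7}$$

(Appendix A.2). Taking $\eta=\delta$ and $w_1=1$ recovers Equation (15) of the CPPO paper.

That paper establishes sharpness for its summation step alone. The next result shows that the complete bound is also sharp.

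**Proposition 2** (Sharpness of the constant)**.** *Let $T\ge2$, $\xi>0$, and $0<\delta_b\le\bar\ell<1/4$. There are weights, token limits, policies, and a reward satisfying the assumptions of Theorem 1 with these parameters, for which*

$$J(\pi)-J(\mu)\le L'_\mu(\pi)-(1-4\bar\ell)^{T-2}\cdot2\xi T(T-1)\bar\ell\delta_b.$$

Letting $\bar\ell\to0$ with $T$ and $\delta_b/\bar\ell$ fixed shows that the factor $2$ cannot be lowered. This concerns the full class of admissible weights. A particular schedule may admit a better bound.

## 4 RELATED WORK

**Surrogate error bounds.** Qi et al. (2026) give the finite-horizon identity used by CPPO and bound its residual under a uniform token limit. The adaptive bound of Li et al. (2025) keeps the expected divergence at each position. Combining that bound with Abel summation is another route to Theorem 1, but its proof again uses the identity and a suffix TV estimate. The classical route through advantage functions (Kakade & Langford, 2002; Schulman et al., 2015) instead needs a bound on the shift in state distributions. A telescoping or hybrid argument can replace the coupling in such estimates, but the comparison of multi-token distributions remains a separate step. Our proof removes that step.

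**Derivatives in policy space.** The mixture in Equation (3), and the reading of the surrogate as its initial slope, go back to Kakade & Langford (2002). Agarwal et al. (2021) prove smoothness of discounted values by bounding second derivatives along lines, and Papini et al. (2022) use Hessian bounds to guarantee improvement. Tang et al. (2020) expand the discounted return in products of token ratios minus one. Johari et al. (2025) expand in a mixing probability to estimate treatment effects. For language models, Zheng et al. (2025) and Han & Hu (2026) explain the token-level surrogate as a first-order approximation. We use these ideas with a second-derivative estimate that retains the divergence at the earlier position of each pair, which is the quantity that prefix budgets control.

## 5 CONCLUSION

The CPPO bound is a second-order Taylor estimate along a line of policies. Each pair of positions contributes two divergences: the token limit controls the later one, and the prefix budgets control the sum of the earlier ones. This gives the original theorem, with an optimal constant, using only next-token distributions.

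## A PROOFS

Appendix A.1 is the entire proof of Theorem 1. Appendices A.2 and A.3 prove the additional statements in Section 3.3.

### A.1 Proof of the policy improvement bound

*Proof of Theorem 1.* It suffices to prove Equation (5) for almost every prompt and then average. Fix a prompt for which Equation (2) holds on the whole set $\mathcal Y$ of responses with positive $\mu$-probability. By common support, $\mathcal Y$ is also the support of every mixture $\pi_\alpha$ in Equation (3).

*Step 1: differentiate.* Write

$$f(\alpha)=\sum_{y\in\mathcal Y}R(x,y)\prod_{t=1}^T\pi_\alpha(y_t\mid s_t),\qquad g_t=\frac{\pi(y_t\mid s_t)-\mu(y_t\mid s_t)}{\pi_\alpha(y_t\mid s_t)}.$$

The $t$-th factor has first derivative $g_t\,\pi_\alpha(y_t\mid s_t)$ and second derivative zero. The product rule gives

$$f'(\alpha)=\sum_t\mathbb E_\alpha[R\,g_t],\qquad f''(\alpha)=2\sum_{t<j}\mathbb E_\alpha[R\,g_tg_j]. \tag{8}$$

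At $\alpha=0$ we have $g_t=\rho_t-1$, so $f'(0)=L'_\mu(\pi)$.

*Step 2: bound each pair.* By the definition of TV, $\mathbb E_\alpha[\,|g_t|\mid s_t]=2D_t$. For $t<j$, the state $s_j$ determines $g_t$, so

$$\mathbb E_\alpha|g_tg_j|=\mathbb E_\alpha\big[|g_t|\cdot2D_j\big]\le2\bar\ell\,\mathbb E_\alpha|g_t|=4\bar\ell\,\mathbb E_\alpha D_t. \tag{9}$$

*Step 3: add the budgets.* Since $r_T=0$, we have $r_m-r_{m+1}\ge0$ for every $m<T$. Multiply the $m$-th budget by this number and sum over $m$. On both sides, position $t$ receives total weight $w_t\sum_{m=t}^{T-1}(r_m-r_{m+1})=w_tr_t=T-t$. Hence, everywhere on $\mathcal Y$,

$$\sum_{t<T}(T-t)D_t\le\delta_b\sum_{t<T}(T-t)=\tfrac12T(T-1)\delta_b. \tag{10}$$

Equations (8)–(10) give, for all $\alpha\in[0,1]$,

$$|f''(\alpha)|\le8\xi\bar\ell\;\mathbb E_\alpha\Big[\sum_{t<T}(T-t)D_t\Big]\le4\xi T(T-1)\bar\ell\delta_b.$$

By Taylor's theorem, $f(1)-f(0)-f'(0)=\frac12f''(\alpha)$ for some $\alpha\in(0,1)$. This proves Equation (5). Equation (6) follows from $\bar\ell\le\delta/w_{\min}$. □

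### A.2 Enlarged budgets

The multipliers in Step 3 sum to $r_1=(T-1)/w_1$. Enlarging every budget by $\eta$ therefore adds $\eta r_1$ to the right side of Equation (10), and $4\xi\bar\ell\eta r_1$ to the final bound. This proves Equation (7).

**Budgets in expectation.** Proposition 8 of the CPPO paper, unlike its Theorem 1, assumes the budgets only in expectation under $\mu$. Such an assumption need not transfer to $\pi_\alpha$, but an algebraic remainder can be used in place of Taylor's. Expand $\prod_t(1+(\rho_t-1))$ and group the monomials of degree at least two by their two smallest indices:

$$\prod_t\rho_t-1-\sum_t(\rho_t-1)=\sum_{t<j}(\rho_t-1)(\rho_j-1)\prod_{k>j}\rho_k.$$

This is the telescoping identity of Qi et al. (2026) applied twice. Multiplying the left side by $R$ and taking $\mathbb E_\mu$ gives the surrogate error. After taking absolute values term by term on the right, the trailing product averages to one, because $\mathbb E_\mu[\rho_k\mid s_k]=1$. Equation (9) at $\alpha=0$ then bounds the error by $4\xi\bar\ell\sum_t(T-t)\mathbb E_\mu D_t$. Applying Step 3 to the numbers $\mathbb E_\mu D_t$ gives Equation (7) in this case too.

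### A.3 Proof of sharpness

*Proof of Proposition 2. Step 1: choose the divergences.* Set $w_t=T-t$ for $t<T$, $w_T=1$, and $c_t=w_t\bar\ell$. Then $r_t=1$ for $t<T$.

Start from $(d_1,\dots,d_T)=(0,\dots,0,\bar\ell)$ and raise $d_{T-1},d_{T-2},\dots,d_1$ in turn from $0$ to $\bar\ell$. The sum $\sum_t(T-t)d_t$ grows continuously from $0$ to $\binom T2\bar\ell$. Stop when it equals $\binom T2\delta_b$.

The resulting sequence is non-decreasing, and so are its weighted prefix averages. The average at $m=T-1$ equals $\delta_b$, so $D_t=d_t$ satisfies Equation (2). Moreover, $d_t>0$ implies $d_j=\bar\ell$ for all $j>t$. Thus

$$\sum_{t<j}d_td_j=\bar\ell\sum_t(T-t)d_t=\binom T2\bar\ell\delta_b. \tag{11}$$

*Step 2: choose the policies and reward.* Use one prompt and $\mathcal V=\{-1,0,1\}$. At position $t$, independently of the prefix, let $\mu$ assign probabilities $(2d_t,\,1-4d_t,\,2d_t)$ and let $\pi$ assign $(d_t,\,1-4d_t,\,3d_t)$. The policies have common support, $D_t=d_t$, and $\rho_t=1+y_t/2$. Define

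$$Q(y)=\prod_t(1+y_t/2)-1-\sum_t y_t/2,\qquad R=-\xi\operatorname{sgn}Q.$$

Then $J(\pi)-J(\mu)-L'_\mu(\pi)=\mathbb E_\mu[RQ]=-\xi\,\mathbb E_\mu|Q|$.

For $t<j$, consider the event that exactly the tokens at positions $t$ and $j$ are nonzero. It has probability at least $16d_td_j(1-4\bar\ell)^{T-2}$, and on it $|Q|=1/4$. These events are disjoint, so Equation (11) gives

$$\mathbb E_\mu|Q|\ge4(1-4\bar\ell)^{T-2}\sum_{t<j}d_td_j=(1-4\bar\ell)^{T-2}\cdot2T(T-1)\bar\ell\delta_b.\qquad\square$$
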